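\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Gambling in contests with a deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contest of Seel and Strack [\textit{J.\ Econom.\ Theory} \textbf{148} (2013) 2033--2048], each of $n$ agents stops a privately observed Brownian motion, absorbed at zero, and the highest stopped value wins. The known solutions, including that of Feng and Hobson for a random initial law, rely on the agents having as much time as they need.

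We study the contest in which all agents must stop by time $T$. For every finite deadline, every constant drift and every common initial law on $(0,\infty)$, we prove that a symmetric Nash equilibrium exists and that its stopped law is unique. With two agents, every Nash equilibrium has this law. With three or more agents, existence and uniqueness extend to processes correlated through a common noise, provided that the value at the deadline is conditionally atom-free above zero. We then describe the equilibrium for independent driftless processes with a log-concave initial law, and in particular with a fixed starting point. If the deadline binds, the stopping rule itself is unique. Each agent stops when her process leaves a strictly shrinking interval, and she plays until the deadline with positive probability. With two agents the density of the stopped value then has an increasing part between two decreasing parts, whereas without a deadline it is always decreasing.
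\end{abstract}

\section{Introduction}

Seel and Strack (2013) proposed a model of risk-taking under relative performance pay. Each of $n$ agents watches her own Brownian motion, which is absorbed at zero, and decides when to stop it. She sees neither the processes nor the decisions of her rivals, and a single prize goes to the highest stopped value. The process may represent the value of a managed fund, or a stack of chips in a casino tournament.

Several variants of the model have been solved by the same route. Payoffs depend only on the laws of the stopped values. One therefore finds an equilibrium among the attainable laws, which are known from Skorokhod embedding theory, and then takes any stopping rule which embeds it. Feng and Hobson (2015) treat diffusions in this way, and Nutz and Zhang (2022) treat rank-order prizes. Feng and Hobson (2016) let two driftless processes start from independent draws from a law $\mu$. They show that exactly one of the laws which dominate $\mu$ in convex order is a symmetric equilibrium. Its density is decreasing, and is constant wherever the convex order constraint is slack.

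This route needs unlimited time. In practice funds are ranked at the end of the year and tournaments close at a fixed hour. Once agents must stop by time $T$, there is no explicit description of the attainable laws. Ankirchner and Strack (2011) and Ankirchner, Hobson and Strack (2015) give necessary conditions and sufficient conditions for a law to be embeddable in bounded time, and the latter paper names the contest as a motivation. Such results identify deadlines which are long enough to be ignored. They do not say what happens when the deadline binds, and we know of no earlier solution in that case. Yet for driftless processes started at $x_0$ the deadline binds whenever $T<x_0^2(n-1)^2/(2n-1)$. Thus every fixed deadline binds if there are enough agents.

We have three main results. First, a strategy is a symmetric equilibrium if and only if it wins with probability at least $1/n$ against rivals who all use the same atom-free strategy, whichever strategy that is (Theorem~\ref{thm:char}). Second, for every finite deadline, drift and initial law, a symmetric equilibrium exists and its law is unique (Theorem~\ref{thm:unique}). For $n=2$ the uniqueness is among all Nash equilibria. For $n\ge3$ the theorem also allows the starting values and the Brownian motions to be correlated through a common noise, subject to a nondegeneracy condition.

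Third, we describe how agents behave when the processes are independent and driftless and $\mu$ is log-concave (Theorem~\ref{thm:shape}). Without a deadline the model typically predicts only a law, which many stopping rules attain. A binding deadline removes this freedom. There is exactly one symmetric equilibrium stopping rule, and it consists of a strictly rising stop-loss level and a strictly falling take-profit level. The two levels do not meet, so that a positive fraction of agents are still playing at time $T$. On the range where these agents finish, the probability of winning is a strictly convex function of the stopped value. The concavity which characterises the equilibrium of Feng and Hobson is therefore lost as soon as the deadline binds.

Some of the tools are well known. For independent processes, existence is the kind of statement delivered by the theory of discontinuous games; see Reny (1999), and Whitmeyer (2026) for games in which players choose distributions. To allow a common noise we use instead the device of Minty (1962). The inequality behind it (Lemma~\ref{lem:mono}) is a case of the monotonicity condition of Lasry and Lions (2007). Bayraktar and Zhang (2016) verified this condition for convex rank rewards in a mean field game of drift control, and for $n=3$ the underlying identity is a relative of the one behind the two-sample test of Lehmann (1951). We also use the embedding of Root (1969), its optimality due to Rost (1976), and its description as a free boundary [Cox and Wang (2013), Gassiat, Oberhauser and dos Reis (2015)].

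The new arguments are needed where monotonicity gives no information. For two agents the inequality is an identity, and says nothing about uniqueness. We show that a best reply under a deadline can go on past its first optimal stopping time only where the payoff is affine in natural scale. From that time on, the contest behaves like that of Feng and Hobson, with a random initial law which is now endogenous. To find the shape of the stopping rule, we play the forward equation for the law of the process against the optimality of stopping. The key step is a local bound on the equilibrium density at levels where nobody stops before the deadline.

We leave some questions open. We do not exclude asymmetric equilibria for $n\ge3$, and for two agents with a common noise we prove existence but not uniqueness. The two stopping boundaries are not obtained in closed form.

Section~\ref{sec:model} sets up the contest, and Section~\ref{sec:main} states the theorems and gives examples. The characterisation is proved in Section~\ref{sec:char}. Section~\ref{sec:prelim} contains results on finite-horizon optimal stopping. Existence and uniqueness are proved in Section~\ref{sec:unique}, and the stopping rule is studied in Section~\ref{sec:shape}.

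\section{The model}\label{sec:model}

Fix the number of agents $n\ge2$ and put $m=n-1$. Fix also a drift $\gamma\in\R$, a deadline $T\in(0,\infty]$ and a probability measure $\mu$ on $(0,\infty)$. If $T=\infty$ we require $\gamma\le0$.

We first describe a single agent. Let $(\Omega,\mathcal F,\Prob)$ be the completed product of two standard Borel probability spaces $\Omega_0$ and $\Omega_1$. It carries a filtration $\mathbb F$ satisfying the usual conditions, an $\mathbb F$-Brownian motion $W$, and an $\mathcal F_0$-measurable random variable $X_0\sim\mu$. The process $X$ is $X_0+\gamma t+W_t$, absorbed at its first zero $T_0$.

In the contest, a \emph{common noise} $\omega_0\in\Omega_0$ is drawn once, and private noises $\omega_1^1,\dots,\omega_1^n\in\Omega_1$ are drawn independently. Agent $i$ has the process $X^i$ and the filtration which correspond to $(\omega_0,\omega_1^i)$. We call the contest \emph{independent} if $\Omega_0$ is a single point. This is the usual setting. We assume throughout that
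\begin{equation}\label{eq:nondeg}
\text{if $T<\infty$, then a.s.\ the law of $X_T$ given $\omega_0$ has no atoms in $(0,\infty)$.}
\end{equation}
This holds automatically in the independent contest.

A \emph{strategy} is a stopping time $\tau\le T\wedge T_0$, which may also depend on a private randomisation carried out at time zero. In particular, a finite mixture of strategies is a strategy. An agent whose stopped value exceeds all the others receives $1$. If $j\ge2$ agents share the highest value, each of them receives $\theta_j\in[0,1)$. All other agents receive nothing.

\begin{definition}
A profile $(\tau^1,\dots,\tau^n)$ is a \emph{Nash equilibrium} if no agent can raise her expected payoff by changing her own strategy. We call $\tau$ a \emph{symmetric equilibrium} if $(\tau,\dots,\tau)$ is a Nash equilibrium.
\end{definition}

Write $F_\tau(x)=\Prob(X_\tau\le x\mid\omega_0)$. We say that $\tau$ is \emph{atom-free} if, almost surely, $F_\tau$ is continuous on $\R$. Let $J(\tau,\sigma)$ be the expected payoff of an agent who uses $\tau$ when all her rivals use $\sigma$. If $\sigma$ is atom-free, then
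\begin{equation}\label{eq:J}
J(\tau,\sigma)=\E\bigl[F_\sigma(X_\tau)^m\bigr],\qquad J(\sigma,\sigma)=1/n .
\end{equation}
In the independent contest $F_\tau$ is deterministic, and payoffs depend only on the laws of the stopped values.

As in the contest without a deadline, ties play no part in equilibrium. The next two results are proved in the Appendix.

\begin{lemma}\label{lem:overbid}
For every strategy $\tau$ there are atom-free strategies $\tau_k$ such that $X_{\tau_k}\to X_\tau$ in probability and $\Prob(X_{\tau_k}<X_\tau)\to0$.
\end{lemma}

\begin{theorem}\label{thm:noties}
In any Nash equilibrium, a tie for first place has probability zero. In particular, every symmetric equilibrium is atom-free.
\end{theorem}

\section{Main results and examples}\label{sec:main}

\begin{theorem}\label{thm:char}
A strategy $\tau$ is a symmetric equilibrium if and only if
\begin{equation}\label{eq:share}
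J(\tau,\sigma)\ge 1/n\qquad\text{for every atom-free strategy }\sigma .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:unique}
A symmetric equilibrium exists. Moreover:
\begin{enumerate}
\item[(i)] Suppose $n\ge3$. If $\tau$ is a symmetric equilibrium and $\sigma$ is atom-free, then
\begin{equation}\label{eq:stable}
J(\tau,\sigma)\ge\frac1n+\frac1n\,\E\bigl[\|F_\tau-F_\sigma\|_\infty^n\bigr].
\end{equation}
In particular, any two symmetric equilibria have a.s.\ the same conditional law $F_\tau$.
\item[(ii)] Suppose that $n=2$, that $T<\infty$ and that the contest is independent. Then there is a law $\nu$ such that $(\tau^1,\tau^2)$ is a Nash equilibrium if and only if $X^1_{\tau^1}\sim\nu$ and $X^2_{\tau^2}\sim\nu$.
\end{enumerate}
\end{theorem}

For the last theorem we take the setting of Feng and Hobson (2016): the contest is independent, $\gamma=0$, and $\mu$ has finite mean. Let $\nu_\infty$ be the symmetric equilibrium law for $T=\infty$. It is unique by their Theorem~3.2 if $n=2$, and by Theorem~\ref{thm:unique}(i) if $n\ge3$. For $T<\infty$ let $\nu$ be the symmetric equilibrium law and let $F$ be its distribution function. If some strategy $\tau\le T$ attains $\nu_\infty$, then $\nu=\nu_\infty$ by uniqueness. Otherwise we say that \emph{the deadline binds}.

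We call $\mu$ \emph{log-concave} if it is a point mass or has a log-concave density.

\begin{theorem}\label{thm:shape}
Suppose that the contest is independent, $\gamma=0$, $T<\infty$ and $\mu$ has finite mean.
\begin{enumerate}
\item[(i)] There is a decreasing family of open sets $C_t\subset(0,\infty)$, with $C_T=\varnothing$, such that $\tau=\inf\{t\ge0:X_t\notin C_t\}$ is a symmetric equilibrium.
\item[(ii)] Suppose also that $\mu$ is log-concave and that the deadline binds. Then:
\begin{enumerate}
\item[(a)] for $t<T$ we have $C_t=(a_t,b_t)$, where $a$ is strictly increasing, $b$ is finite and strictly decreasing, and the limits $\alpha=a_{T-}$ and $\beta=b_{T-}$ satisfy $0<\alpha<\beta$;
\item[(b)] $F^{n-1}$ is concave on $[0,\alpha]$, strictly convex on $[\alpha,\beta]$ and concave on $[\beta,\infty)$;
\item[(c)] $\Prob(\tau=T)=\nu((\alpha,\beta))>0$;
\item[(d)] every symmetric equilibrium is a.s.\ equal to $\tau$. If $n=2$, then $(\tau,\tau)$ is the only Nash equilibrium.
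\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{example}[Fixed starting point]
Let $\mu=\delta_{x_0}$ and $\gamma=0$ in the independent contest. Seel and Strack (2013) show that $\nu_\infty$ has distribution function $(x/(nx_0))^{1/(n-1)}$ on $[0,nx_0]$. Its variance is $x_0^2(n-1)^2/(2n-1)$. A bounded stopping time which attains $\nu_\infty$ has this variance as its mean, so every shorter deadline binds and Theorem~\ref{thm:shape}(ii) applies. For two agents and $T<x_0^2/3$, the uniform density is replaced by one which is nonincreasing on $(0,\alpha)$, strictly increasing on $(\alpha,\beta)$ and nonincreasing on $(\beta,\infty)$.
\end{example}

\begin{example}[Two atoms]
The sets $C_t$ need not be intervals for general $\mu$. Take $n=2$ and $\mu=\frac12(\delta_{1-\eps}+\delta_{1+\eps})$ with $1/2<\eps<1$, as in Example~3.4 of Feng and Hobson (2016). Under $\nu_\infty$ the two types aim for the uniform laws on $[0,2-2\eps]$ and on $[2-2\eps,4\eps]$. Uniform laws can be embedded in bounded time [Ankirchner and Strack (2011)]. Hence $\nu=\nu_\infty$ for large $T$, and then $C_0$ has two components.
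\end{example}

\begin{example}[A common market]
Let $W=\sqrt\varrho\,B^0+\sqrt{1-\varrho}\,B^1$ with $0\le\varrho<1$, where the Brownian motion $B^0$ is part of the common noise and $B^1$ is private. Let $X_0$ depend on further common and private variables. Then \eqref{eq:nondeg} holds. Payoffs are no longer determined by the marginal laws of the stopped values, so the contest does not reduce to a Skorokhod embedding problem. Nonetheless, for $n\ge3$ there is a unique symmetric equilibrium law, whether or not the agents observe $B^0$. By \eqref{eq:stable}, if $\sigma$ is atom-free and no deviation from $(\sigma,\dots,\sigma)$ gains more than $\eps$, then $\E\|F_\tau-F_\sigma\|_\infty^n\le n\eps$.
\end{example}

\section{Characterisation}\label{sec:char}

\begin{lemma}\label{lem:mono}
If $\tau$ and $\sigma$ are atom-free, then $J(\tau,\sigma)+J(\sigma,\tau)\ge2/n$. If $n\ge3$, then the left-hand side exceeds $2/n$ by at least $\frac1n\E\|F_\tau-F_\sigma\|_\infty^n$.
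\end{lemma}

\begin{proof}
Fix $\omega_0$, and write $F=F_\tau$ and $G=F_\sigma$. We have $\int F^m\,dF=1/n$, and integration by parts gives $\int F^m\,dG=1-m\int GF^{m-1}\,dF$. Hence
\[
\int G^m\,dF+\int F^m\,dG-\frac2n=\int\bigl\{G^m-F^m-mF^{m-1}(G-F)\bigr\}\,dF .
\]
For $m=1$ the integrand is zero. For $m\ge2$ it equals $\int_F^Gm(m-1)u^{m-2}(G-u)\,du$. Using $u\ge u-\min(F,G)$, we see that this is at least $|G-F|^m$.

Suppose that $G(y)-F(y)=d>0$. For $x\ge y$ we have $G(x)-F(x)\ge d-(F(x)-F(y))$. Therefore
\[
\int|G-F|^m\,dF\ge\int_0^d(d-v)^m\,dv=d^n/n .
\]
If $G(y)-F(y)=-d$, the same bound follows by considering $x\le y$. Now take the supremum over $y$ and the expectation over $\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
A symmetric equilibrium $\tau$ is atom-free by Theorem~\ref{thm:noties}. Hence $J(\sigma,\tau)\le J(\tau,\tau)=1/n$ for all $\sigma$, and Lemma~\ref{lem:mono} gives \eqref{eq:share}.

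Conversely, assume \eqref{eq:share}, and take $\tau_k$ as in Lemma~\ref{lem:overbid}. Then
\[
\frac1n\le J(\tau,\tau_k)\le\Prob\bigl(X^1_\tau>X^j_\tau\text{ for all }j\ge2\bigr)+m\,\Prob(X_{\tau_k}<X_\tau).
\]
Let $k\to\infty$. When all agents use $\tau$, each of them is the sole winner with probability at least $1/n$. So there are no ties for first place, and $\tau$ is atom-free.

Let $\sigma$ be atom-free. Let $\sigma_\eps$ be the strategy which uses $\sigma$ with probability $\eps$ and $\tau$ otherwise. It is atom-free, so
\[
1/n=J(\sigma_\eps,\sigma_\eps)=(1-\eps)J(\tau,\sigma_\eps)+\eps J(\sigma,\sigma_\eps).
\]
By \eqref{eq:share}, $J(\sigma,\sigma_\eps)\le1/n$. Letting $\eps\downarrow0$ in \eqref{eq:J} gives $J(\sigma,\tau)\le1/n$. Since $F_\tau$ is continuous, Lemma~\ref{lem:overbid} extends this inequality to all strategies $\sigma$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

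In this section $T<\infty$, and $H:[0,\infty)\to[0,1]$ is continuous and nondecreasing. We study the strategies which maximise $\E H(X_\tau)$. In the independent contest, with $H=F_\sigma^m$ for an atom-free $\sigma$, these are the best replies to $\sigma$.

Let $S(x)=\int_0^xe^{-2\gamma z}\,dz$ be the scale function. We call a function \emph{$S$-affine} or \emph{$S$-concave} if it is an affine or concave function of $S$. For $s,x\ge0$ put
\[
V(s,x)=\sup_{\rho\le s}\E_xH(X_\rho),
\]
where the supremum is over stopping times. We use the following standard facts; see Peskir and Shiryaev (2006), Chapter~I. The function $V$ is continuous and is nondecreasing in $s$, and $V(0,\cdot)=H$. The process $V(s-t,X_t)$, $t\le s$, is a supermartingale, and it is a martingale until it first equals $H(X_t)$. Consequently a strategy $\tau$ is optimal if and only if $V(T-t,X_t)$ is a martingale up to $\tau$ and $V(T-\tau,X_\tau)=H(X_\tau)$. The first optimal time is
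\[
\tau_H=\inf\{t\ge0:V(T-t,X_t)=H(X_t)\}.
\]

\begin{lemma}\label{lem:touch}
\begin{enumerate}
\item[(i)] Let $h$ be $S$-affine and let $0\le a<y<b$. Suppose that $H\ge h$ on $[a,b]$, that $H(y)=h(y)$ and that $H(b)>h(b)$. Then $V(s,y)>H(y)$ for all $s>0$.
\item[(ii)] Let $I\subset(0,\infty)$ be an open interval. Suppose that for each $y\in I$ there is $s>0$ with $V(s,y)=H(y)$. Then $H$ is $S$-concave on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start at $y$ and stop on leaving $(a,b)$, or at time $s$ if that is earlier. The expected value of $h$ is $h(y)$, and the process ends at $b$ with positive probability.

(ii) Otherwise $H$ falls below its $S$-affine interpolant on some $[a,b]\subset I$. Lower this interpolant until it touches $H$ from below, and apply (i).
\end{proof}

\begin{lemma}\label{lem:strict}
If $V(s,y)>H(y)$, then $V(s+\delta,y)>V(s,y)$ for every $\delta>0$.
\end{lemma}

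\begin{proof}
Suppose that $V(s+\delta,y)=V(s,y)$. Let $r<s$ be the largest $u$ with $V(u,y)=H(y)$. Start $X$ at $y$, and let $\rho$ be the first time at which $V(s-t,X_t)=H(X_t)$. Up to time $\rho$, the process
\[
V(s+\delta-t,X_t)-V(s-t,X_t)
\]
is a nonnegative supermartingale which starts at zero. Hence it is zero.

Fix $t<s-r$. The segment $[0,t]\times\{y\}$ lies in the open set where $V(s-\cdot,\cdot)>H$. With positive probability $X$ stays as close to $y$ as we wish during $[0,t]$, and then $\rho>t$. By continuity, $V(s+\delta-t,y)=V(s-t,y)$. Letting $t\uparrow s-r$ gives $V(r+\delta,y)=H(y)$, which contradicts the choice of $r$.
\end{proof}

The next result is the basis of our uniqueness proofs.

\begin{proposition}\label{prop:rigid}
If $\tau$ is optimal, then $\tau\ge\tau_H$, and almost surely $H$ is $S$-affine on the interval $\{X_t:\tau_H\le t\le\tau\}$.
\end{proposition}

\begin{proof}
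The inequality $\tau\ge\tau_H$ is clear. We first show that
\begin{equation}\label{eq:contact}
V(T-t,X_t)=H(X_t)\qquad\text{for }\tau_H\le t\le\tau .
\end{equation}
For $\delta>0$ put $N_t=V(T+\delta-t,X_t)-V(T-t,X_t)$. Since $\tau$ is optimal, $N_{t\wedge\tau}$ is a nonnegative supermartingale. Let $\rho_\delta$ be the first time after $\tau_H+\delta$ at which $X$ equals $X_{\tau_H}$. On $\{\rho_\delta\le\tau\}$ we have $T+\delta-\rho_\delta\le T-\tau_H$, and so
\[
V(T+\delta-\rho_\delta,X_{\rho_\delta})\le V(T-\tau_H,X_{\tau_H})=H(X_{\rho_\delta}).
\]
Thus $N_{\rho_\delta}=0$, and therefore $N=0$ on $[\rho_\delta,\tau]$. By Lemma~\ref{lem:strict}, $V(T-t,X_t)=H(X_t)$ on $[\rho_\delta,\tau]$. Brownian motion returns to its starting point immediately, so $\rho_\delta\downarrow\tau_H$ as $\delta\downarrow0$. This proves \eqref{eq:contact}. In particular, $H(X)$ is a martingale on $[\tau_H,\tau]$.

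Suppose that the conclusion fails. Then there are rationals $0<a<b$ such that $H$ is not $S$-affine on $(a,b)$ and the event
\[
E=\bigl\{[a,b]\text{ lies in the interior of }\{X_t:\tau_H\le t\le\tau\}\bigr\}
\]
has positive probability. A path in $E$ visits every point of a neighbourhood of $[a,b]$ at some time in $[\tau_H,\tau)$, and so strictly before $T$. By \eqref{eq:contact} and Lemma~\ref{lem:touch}(ii), $H$ is $S$-concave on that neighbourhood. Hence there is a concave $\phi:\R\to\R$ with $H=\phi\circ S$ on $[a,b]$.

The difference $\phi(S(X))-H(X)$ is zero on each time interval on which $X\in(a,b)$. The finite variation part of a continuous semimartingale is constant on any interval on which the semimartingale is constant. So, during $[\tau_H,\tau]$, the finite variation part of $\phi(S(X))$ does not move while $X\in(a,b)$. Let $L^z$ be the local time of $S(X)$. The It\^o--Tanaka formula gives
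\[
\int_{(S(a),S(b))}\bigl(L^z_\tau-L^z_{\tau_H}\bigr)\,\phi''(dz)=0\qquad\text{a.s.}
\]
Local time at a fixed level starts to grow as soon as that level is hit. Thus, for each $z\in(S(a),S(b))$, the integrand is a.s.\ positive on $E$. By Fubini's theorem $\phi''$ vanishes on $(S(a),S(b))$, a contradiction.
\end{proof}

\section{Existence and uniqueness of a Nash equilibrium}\label{sec:unique}

In this section we prove Theorem~\ref{thm:unique}.

\subsection{Existence}

We use the compactness theorem of Baxter and Chacon (1977); see also Meyer (1978). It states that the randomised stopping times with values in $[0,\infty]$ form a compact set, in a topology for which $\tau\mapsto\E Y_\tau$ is continuous whenever $Y$ is a bounded measurable process with continuous paths on $[0,\infty]$. The process $Y$ need not be adapted.

Taking $Y_t=(t-T\wedge T_0)^+\wedge1$ shows that the strategies form a closed, and hence compact, subset. Taking $Y_t=F_\sigma(X_{t\wedge T})^m$ shows that, for each atom-free $\sigma$, the set
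\[
\mathcal K_\sigma=\{\tau:J(\tau,\sigma)\ge1/n\}
\]
is closed.

Let $\sigma_1,\dots,\sigma_k$ be atom-free. Consider the finite symmetric game in which agents may use only these strategies. By Nash (1951) it has a symmetric mixed equilibrium $\bar\sigma$, which is itself an atom-free strategy. Then $J(\sigma_i,\bar\sigma)\le J(\bar\sigma,\bar\sigma)=1/n$ for each $i$. Lemma~\ref{lem:mono} gives $\bar\sigma\in\mathcal K_{\sigma_i}$ for each $i$.

Thus the sets $\mathcal K_\sigma$ have the finite intersection property, and by compactness they have a common element. By Theorem~\ref{thm:char} it is a symmetric equilibrium.

\subsection{Three or more agents}

If $\tau$ is a symmetric equilibrium, then it is atom-free and $J(\sigma,\tau)\le1/n$. So \eqref{eq:stable} follows from Lemma~\ref{lem:mono}. If $\sigma$ is also a symmetric equilibrium, then $J(\tau,\sigma)\le1/n$, and \eqref{eq:stable} gives $F_\tau=F_\sigma$ a.s. This proves part (i).

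\subsection{Two agents}

Assume the hypotheses of part (ii). Note that $J(\tau,\sigma)+J(\sigma,\tau)=1$ whenever one of the two strategies is atom-free.

We first reduce to symmetric equilibria. Let $(\tau^1,\tau^2)$ be a Nash equilibrium. By Theorem~\ref{thm:noties} the two payoffs sum to one. Let $\tau^*$ be a symmetric equilibrium. Since $J(\tau^*,\tau^j)=1-J(\tau^j,\tau^*)\ge1/2$, each agent can obtain at least $1/2$, and so both payoffs equal $1/2$. Hence $J(\tau^j,\sigma)=1-J(\sigma,\tau^j)\ge1/2$ for every atom-free $\sigma$. By Theorem~\ref{thm:char}, $\tau^1$ and $\tau^2$ are symmetric equilibria. Since payoffs depend only on laws, it remains to show that all symmetric equilibria have the same law.

Let $\tau$ and $\tilde\tau$ be symmetric equilibria, with continuous distribution functions $F$ and $\tilde F$. The numbers $J(\tau,\tilde\tau)$ and $J(\tilde\tau,\tau)$ are at most $1/2$ and sum to one, so both equal $1/2$. Therefore each of $\tau$ and $\tilde\tau$ is optimal both for $H=F$ and for $H=\tilde F$.

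Let $\rho$ be the larger of the first optimal times $\tau_F$ and $\tau_{\tilde F}$. By Proposition~\ref{prop:rigid}, $\rho\le\tau\wedge\tilde\tau$, and the function $D=F-\tilde F$ is a.s.\ $S$-affine on each of the intervals
\[
R=\{X_t:\rho\le t\le\tau\},\qquad \tilde R=\{X_t:\rho\le t\le\tilde\tau\}.
\]

Fix $y>0$, and suppose that $y$ is a.s.\ not an interior point of $R$. On $\{X_\rho<y\}$ we then have $X_\tau\le y$, and on $\{X_\rho>y\}$ we have $X_\tau\ge y$. On $\{X_\rho=y\}$ we have $\tau=\rho$, because Brownian motion immediately visits both sides of its starting point. As $X_\tau$ has no atom at $y$, it follows that $F(y)=\Prob(X_\rho<y)$. The same argument applies to $\tilde R$ and $\tilde F$.

Consequently, if $D(y)\ne0$, then with positive probability $y$ is an interior point of $R$ or of $\tilde R$. Hence $D$ is $S$-affine near $y$. So $D$ is $S$-affine, and in particular monotone, on each component of the open set $\{D\ne0\}$. But $D$ tends to zero at both ends of such a component, since $D(0)=D(\infty)=0$. Thus there are no components, and $F=\tilde F$. This completes the proof of Theorem~\ref{thm:unique}.\qed

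\section{The equilibrium stopping rule}\label{sec:shape}

In this section we prove Theorem~\ref{thm:shape}. The contest is independent, $\gamma=0$, $T<\infty$ and $\mu$ has finite mean. Recall that $\nu$ is the equilibrium law, which is atom-free, and that $F$ is its distribution function. We put $H=F^m$ and take $V$ as in Section~\ref{sec:prelim}.

\subsection{General initial law}

Since $\nu$ is attained by a bounded stopping time, it dominates $\mu$ in convex order. We use Root's embedding in the form given by Gassiat, Oberhauser and dos Reis (2015), Theorems~2 and~4 and Corollary~1. Let $B=X_0+W$. There is a uniformly integrable embedding $\tau$ of $\nu$ in $B$ with the following two properties.
\begin{itemize}
\item Let $\nu_t$ be the law of $B_{t\wedge\tau}$, let $G_t$ be its distribution function, and put
\[
w(t,x)=\int_{-\infty}^x\bigl(F(z)-G_t(z)\bigr)\,dz\ge0,\qquad C_t=\{x:w(t,x)>0\}.
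\]
Then $\tau=\inf\{t\ge0:B_t\notin C_t\}$.
\item For every $t$, the time $\tau$ minimises $\E(\tau-t)^+$ among the uniformly integrable embeddings of $\nu$.
\end{itemize}
The second property gives $\tau\le T$, and so $C_T=\varnothing$. The function $w$ is continuous, is nonincreasing in $t$, and vanishes for $x\le0$. So the sets $C_t$ are open, decreasing and contained in $(0,\infty)$, and $\tau\le T_0$. Hence $\tau$ is a strategy with law $\nu$, and is therefore a symmetric equilibrium. This proves part (i) of the theorem.

We record some properties of $\tau$. Call a path \emph{alive} at time $t$ if $\tau>t$. A path which has stopped by time $t$ ends outside $C_t$. A path which is alive at time $t$ ends in the closure of the component of $C_t$ in which it lies. Since $\nu$ has no atoms,
\begin{equation}\label{eq:agree}
G_t=F\qquad\text{outside }C_t .
\end{equation}
Thus $\nu_t(I)=\nu(I)$ for each component $I$ of $C_t$. This mass is positive, for otherwise $w(t,\cdot)$ would vanish on $I$.

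For $t>0$ the restriction of $\nu_t$ to $C_t$ is the law of the alive paths. It has a density $p(t,\cdot)\le(2\pi t)^{-1/2}$. By It\^o's formula, the function $\int_{-\infty}^xG_t(z)\,dz$ solves the heat equation $\partial_t=\frac12\partial_{xx}$ in the open set $C=\{(t,x):t>0,\ x\in C_t\}$. So do its derivatives $G_t(x)$ and $p(t,x)$. By the strong maximum principle, $p>0$ on $C$.

Suppose that $t_0<t$ and that $\nu_{t_0}$ has a density $q$ on $C_{t_0}$. Reversing time for Brownian motion gives, for almost every $x\in C_t$,
\begin{equation}\label{eq:reverse}
p(t,x)=\E\bigl[q(x+W_{t-t_0});\ \zeta>t-t_0\bigr],\qquad \zeta=\inf\{v\ge0:x+W_v\notin C_{t-v}\}.
\end{equation}

Finally, let $0<t<T$ and $s=T-t$, and let $A$ be an open subinterval of a component $I$ of $C_t$. Put $Z=\max_{v\le1}|W_v|$ and $c=4\E Z$. Only paths which are alive in $I$ at time $t$ can enter or leave $A$ afterwards, and they have at most time $s$ in which to do so. Therefore
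\begin{equation}\label{eq:transfer}
|\nu(A)-\nu_t(A)|\le\int_Ip(t,x)\,\Prob\bigl(\sqrt s\,Z\ge\dist(x,\partial A)\bigr)\,dx\le c\sqrt s\,\sup_Ip(t,\cdot).
\end{equation}

The next two lemmas use the fact that $\tau$ maximises $\E H(X_\tau)$.

\begin{lemma}\label{lem:stop}
We have $F(y)>0$ for all $y>0$. If $0<t<T$, $y>0$ and $y\notin C_t$, then $V(T-t,y)=H(y)$.
\end{lemma}

\begin{proof}
First let $y\in\supp\nu\setminus C_t$, and suppose that $V(T-t,y)>H(y)$. Then there are $\eps>0$ and an open interval $A\ni y$ such that $V(T-u,x)>H(x)$ for all $u\le t+\eps$ and $x\in A$. By optimality, a.s.\ no path stops in $A$ by time $t+\eps$.

If $A$ meets $C_t$, then with positive probability a path is alive in $A$ at time $t$, and reaches $y$ within time $\eps$ without leaving $A$. Such a path is stopped in $A$ by time $t+\eps$, a contradiction. If $A$ does not meet $C_t$, then every path which ends in $A$ has stopped by time $t$. So $\nu(A)=0$, again a contradiction. This proves the second assertion for $y\in\supp\nu$.

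Next, $C_t\subset\supp\nu$. Indeed, with positive probability a path is alive near a given point of $C_t$ at time $t$, and stays near that point until time $T$.

Suppose that $y>0$ is in $\supp\nu$ and that $\nu((y-\eps,y))=0$ for some $\eps>0$. Since $C_t$ is open, $y\notin C_t$, and so $V(T-t,y)=H(y)$. But $H$ is constant just to the left of $y$, and is greater than $H(y)$ to the right. This contradicts Lemma~\ref{lem:touch}(i). Hence $\supp\nu$ is an interval with left endpoint $0$. To the right of this interval, $V=H=1$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $t\ge0$. Every component $(a,b)$ of $C_t$ is bounded, and on $[a,b]$ the graph of $H$ lies on or below its chord.
\end{lemma}

\begin{proof}
If $b<\infty$, let $h$ be the chord. If $b=\infty$, let $h(x)=H(a)+\eps(x-a)$ with $\eps>0$. Suppose that $H-h$ is positive somewhere in $(a,b)$. Let $y\in(a,b)$ be its smallest maximiser, and let $\rho$ be the first time after $t$ at which $X=y$.

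Since $y\in C_u$ for some $u>t$ and $p>0$ on $C$, we have $\Prob(\rho<\tau)>0$. Given $\{\rho<\tau\}$, the value $X_\tau$ lies in the closure of $(a,b)$, has mean $y$, and is a.s.\ different from $y$. So it is less than $y$ with positive probability. It follows that $\E[H(X_\tau)\mid\rho<\tau]<H(y)$. Then $\tau\wedge\rho$ is strictly better than $\tau$, a contradiction. Hence $H\le h$ on $(a,b)$.

If $b=\infty$, letting $\eps\downarrow0$ gives $\nu((a,b))=0$, which is impossible.
\end{proof}

We now bound the slope of $F$ at a level where nobody stops before the deadline. No regularity of $F$ or of the boundary of $C$ is available, so we argue directly on the parabolic scale.

\begin{proposition}\label{prop:tip}
Suppose that $y\in C_t$ for all $t<T$. Let $(a_t,b_t)$ be the component of $C_t$ which contains $y$. Let $M$ be the upper limit of $p(t,x)$ as $t\uparrow T$ and $x\to y$ with $x\in(a_t,b_t)$. Then
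\[
\liminf_{h\downarrow0}\frac{F(y+h)-F(y)}h\le M .
\]
\end{proposition}

\begin{proof}
Suppose that there is $M'>M$ such that $F(y+h)-F(y)\ge M'h$ for all small $h>0$. Write $s=T-t$. All limits below are taken as $t\uparrow T$. If the endpoints of $A$ tend to $y$, then the supremum in \eqref{eq:transfer} may be replaced by $M+o(1)$. This is because $p$ is bounded near time $T$, so that points outside a fixed neighbourhood of $y$ contribute $o(\sqrt s)$ to the integral.

\emph{Step 1: the upper boundary is close to $y$.} Choose $L>0$ with $(M'-M)L>cM$. If $b_t>y+L\sqrt s$, then \eqref{eq:transfer} with $A=(y,y+L\sqrt s)$ gives
\[
M'L\sqrt s\le\nu(A)\le\bigl(ML+cM+o(1)\bigr)\sqrt s .
\]
This is impossible for small $s$. So there is $t_0\in(0,T)$ such that $b_t\le y+L\sqrt{T-t}$ for all $t\in[t_0,T)$.

\emph{Step 2: $M=0$.} Let $t>t_0$ and $x\in(a_t,b_t)$. On the event $\{\zeta>t-t_0\}$ in \eqref{eq:reverse}, the point $x+W_v$ lies in $(a_{t-v},b_{t-v})$ for all $v\le t-t_0$. Hence, for almost every such $x$,
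\[
p(t,x)\le(2\pi t_0)^{-1/2}\,\Prob\bigl(x+W_v\le y+L\sqrt{s+v}\ \text{ for all }v\le t-t_0\bigr).
\]
As $(t,x)\to(T,y)$, the upper limit of this probability is at most $\Prob(W_v\le L\sqrt v\text{ for all }v<T-t_0)$. This is zero by the law of the iterated logarithm. Since $p$ is continuous on $C$, we get $M=0$.

\emph{Step 3: it is not optimal to stop at $b_t$.} Put $\ell=\min\{b_t-a_t,L\sqrt s\}$ and $A=(b_t-\ell,b_t)$. Then $b_t-\ell\le y<b_t$, and Step~2 gives $\nu_t(A)=o(\ell)$. If $\ell=b_t-a_t$, then $\nu(A)=\nu_t(A)$. Otherwise $\ell=L\sqrt s$, and \eqref{eq:transfer} with $M=0$ gives $|\nu(A)-\nu_t(A)|=o(\ell)$. In both cases
\[
F(b_t)-F(b_t-\ell)=o(\ell).
\]
Hence also
\[
F(b_t+\ell)-F(b_t)\ge M'\ell-\bigl(F(b_t)-F(y)\bigr)=M'\ell-o(\ell).
\]

Start at $b_t$ and stop on leaving $(b_t-\ell,b_t+\ell)$, or after time $s$ if that is earlier. Since $s\ge\ell^2/L^2$, the process ends at $b_t+\ell$ with a probability which is bounded away from zero. As $F(y)>0$, the gain in $H$ on this event is at least a fixed positive multiple of $\ell$. The loss on any path is $o(\ell)$. Therefore $V(s,b_t)>H(b_t)$ for small $s$. But $b_t\notin C_t$, and this contradicts Lemma~\ref{lem:stop}.
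\end{proof}

\subsection{Log-concave initial law}

From now on $\mu$ is log-concave. We use the following facts from Borell (1974, 1975). Gaussian measures, including Wiener measure, are log-concave. Log-concavity is preserved by products, by restriction to convex Borel sets and by continuous linear maps. A log-concave measure on $\R$ is either a point mass or has a log-concave density.

\begin{proposition}\label{prop:interval}
Each set $C_t$ is an interval or is empty.
\end{proposition}

\begin{proof}
Suppose that $y_1<y_2$ lie in $C_t$ and that $[y_1,y_2]\not\subset C_t$. Let $t_0\le t$ be the first time at which $[y_1,y_2]\not\subset C_{t_0}$. Then $y_1$ and $y_2$ lie in different components $I_1$ and $I_2$ of $C_{t_0}$. The convex hull $\hat I$ of $I_1\cup I_2$ is contained in $C_u$ for all $u<t_0$.

\emph{Step 1: a unimodal function.} For $u<t_0$ let $\hat I_u$ be the component of $C_u$ which contains $\hat I$. The restriction of $\nu_{t_0}$ to $\hat I$ is the law of $B_{t_0}$ on the event
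\[
\{B_u\in\hat I_u\text{ for all }u<t_0,\ B_{t_0}\in\hat I\}.
\]
This is a convex set of paths, so the restriction is log-concave. It charges both $I_1$ and $I_2$, and hence it has a log-concave density $q$. If $t_0=0$, this shows in particular that $\mu$ has a density. In all cases, therefore, $\nu_u$ is atom-free for $u\ge t_0$, and $G_u(x)$ is jointly continuous for $u\ge t_0$.

On the interval where $q>0$, write $q=\psi\circ G_{t_0}$. Then $\psi'\circ G_{t_0}=(\log q)'$, so $\psi$ is concave, as in Bobkov (1996). Thus $u\mapsto mu^{m-1}\psi(u)$ is log-concave, and the function
\[
g=(G_{t_0}^m)'=mG_{t_0}^{m-1}q
\]
is unimodal on $\hat I$. So $g$ is nondecreasing on $I_1$ or nonincreasing on $I_2$. We show that $g$ cannot be monotone on a component $I=(a,b)$ of $C_{t_0}$ contained in $\hat I$. Recall that $b<\infty$, and that $G_{t_0}=F$ at $a$ and at $b$.

\emph{Step 2: $g$ is not nonincreasing on $I$.} If it were, then $G_{t_0}^m$ would be concave on $[a,b]$, and so would lie on or above the chord of $H$. By Lemma~\ref{lem:chord}, $G_{t_0}\ge F$ on $I$. Then $w(t_0,x)=\int_a^x(F-G_{t_0})\le0$ on $I$, a contradiction.

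It remains to exclude the case where $g$ is nondecreasing and nonconstant on $I$. Assume this case. Put $g^*=g(b-)\in(0,\infty)$ and $u^*=F(b)$.

\emph{Step 3: a bound at later times.} We claim that there is $\eta>0$ such that
\begin{equation}\label{eq:later}
mG_t(x)^{m-1}p(t,x)\le(1-\eta)g^*\qquad\text{for }(t_0+T)/2\le t<T,\ x\in C_t\cap I .
\end{equation}
Let $\lambda$ be the tangent at $u^*$ to the convex, nonincreasing function $u\mapsto g^*/(mu^{m-1})$. On $(F(a),u^*)$ the concave function $\psi$ lies below this convex function, and the two meet at $u^*$. Hence $\psi\le\lambda$ there, and so $q\le\lambda\circ G_{t_0}$ on $I$. Note also that
\[
0<\lambda(u^*)\le\lambda(u)\le\lambda(0)=m\lambda(u^*)\qquad\text{for }0\le u\le u^* .
\]

Take $t$ and $x$ as in \eqref{eq:later}, and take $\zeta$ as in \eqref{eq:reverse}. Up to time $\zeta\wedge(t-t_0)$ the path $x+W$ stays in $[a,b]$. So $G_{t-v}(x+W_v)\le u^*$ up to that time, by \eqref{eq:agree}. Since $G$ solves the heat equation in $C$, the process $\lambda(G_{t-v}(x+W_v))$ is a bounded martingale up to that time. Optional stopping and \eqref{eq:reverse} give, for almost every $x$,
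\[
\lambda(G_t(x))\ge p(t,x)+\lambda(u^*)\,\Prob(\zeta\le t-t_0).
\]
The last probability is at least $\delta=\Prob(|W_{(T-t_0)/2}|>b-a)>0$. Therefore $p(t,x)\le(1-\delta/m)\lambda(G_t(x))$. By continuity this holds for every $x\in C_t\cap I$. Since $\lambda(u)\le g^*/(mu^{m-1})$, we obtain \eqref{eq:later} with $\eta=\delta/m$.

\emph{Step 4: a level at which $H$ is too steep.} The slope of the chord of $H$ on $[a,b]$ is the average of $g$ over $I$, which is less than $g^*$. Choose $\kappa<g^*$ which exceeds both this slope and $(1-\eta)g^*$. Put $\Psi(x)=H(x)-\kappa x$. Then $\Psi(b)<\Psi(a)$.

On $I$ we have $w(t_0,x)=\int_x^b(G_{t_0}-F)>0$. So there are points $x$, arbitrarily close to $b$, at which $F(x)<G_{t_0}(x)$. For such $x$ close enough to $b$,
\[
H(b)-H(x)>\int_x^bg(z)\,dz>\kappa(b-x),
\]
that is, $\Psi(x)<\Psi(b)$. Hence $\Psi$ attains its minimum over $[a,b]$ at an interior point $y$, and $\Psi(y)<\Psi(b)$.

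By Lemma~\ref{lem:touch}(i), $V(s,y)>H(y)$ for all $s>0$. By Lemma~\ref{lem:stop}, $y\in C_t$ for all $t<T$. Now the minimality of $y$, Proposition~\ref{prop:tip} and \eqref{eq:later} give in turn
\[
\kappa\le mF(y)^{m-1}\liminf_{h\downarrow0}\frac{F(y+h)-F(y)}h\le mF(y)^{m-1}M\le(1-\eta)g^* .
\]
This contradicts the choice of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(ii)]
Suppose that the deadline binds. Then $H$ is not concave on $[0,\infty)$. For if it were, then $H(X)$ would be a bounded supermartingale. Every stopping time $\sigma$, bounded or not, would then satisfy $\E H(X_\sigma)\le\E H(X_0)\le\E H(X_\tau)$. This would make $\tau$ an equilibrium without a deadline, so that $\nu=\nu_\infty$.

\emph{Step 1: the two boundaries.} By Lemmas~\ref{lem:stop} and~\ref{lem:touch}(ii), $H$ is concave on any open interval in $(0,\infty)$ which does not meet $\bigcap_{t<T}C_t$. So $C_t$ is nonempty for every $t<T$. By Proposition~\ref{prop:interval} and Lemma~\ref{lem:chord} it is a bounded interval $(a_t,b_t)$.

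If $a$ were constant on some time interval, then, since $p>0$ on $C$, paths would be stopped at that level with positive probability. But $\nu$ has no atoms. So $a$ is strictly increasing, and in the same way $b$ is strictly decreasing. Thus $0<\alpha\le\beta$ and $\bigcap_{t<T}C_t=[\alpha,\beta]$. In particular, $H$ is concave on $[0,\alpha]$ and on $[\beta,\infty)$.

\emph{Step 2: $H$ is analytic and convex on $(\alpha,\beta)$.} No path stops in $(\alpha,\beta)$ before time $T$. So the density of $\nu$ there is $p(T-,\cdot)$, which is real analytic by interior regularity for the heat equation.

Suppose that $H''<0$ on a compact interval $A\subset(\alpha,\beta)$ of positive length. A path which is alive at $x\in A$ at time $T-s$ has conditional expected payoff $H(x)+\frac s2H''(x)+o(s)$, uniformly in $x\in A$. For small $s$ it would be strictly better to stop all such paths at once. They have positive probability, so this contradicts optimality.

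\emph{Step 3: $H'$ does not jump upwards at $\alpha$ or $\beta$.} Let $y\in\{\alpha,\beta\}$. By Steps~1 and~2, and since $F(y)>0$, the one-sided derivatives $f_\pm=F'(y\pm)$ exist in $[0,\infty]$. Proposition~\ref{prop:tip} shows that $f_+<\infty$.

Suppose that $f_-<f_+$, so that $\Delta=H'(y+)-H'(y-)>0$. Write $s=T-t$ and fix $L>0$. Uniformly for $|x-y|\le L\sqrt s$,
\[
\E_xH(X_s)-H(x)=\Delta\bigl\{\E(x-y+W_s)^+-(x-y)^+\bigr\}+o(\sqrt s).
\]
The term in braces is at least $\sqrt s\,\E(W_1-L)^+$, so the left-hand side is positive for small $s$. By Lemma~\ref{lem:stop}, all these points $x$ then lie in $C_t$. As $L$ is arbitrary, $d_t=\min\{y-a_t,b_t-y\}$ satisfies $d_t/\sqrt s\to\infty$. Also $d_t\to0$.

The function $p$ solves the heat equation in $(t-d_t^2,t]\times(y-d_t,y+d_t)$, and is bounded there uniformly in $t$ near $T$. The interior gradient estimate gives $|p_x(t,x)|=O(1/d_t)$ for $|x-y|\le d_t/2$. Put $A_+=(y,y+L\sqrt s)$ and $A_-=(y-L\sqrt s,y)$. Then
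\[
\nu_t(A_+)-\nu_t(A_-)=O(s/d_t)=o(\sqrt s).
\]
Together with \eqref{eq:transfer}, this yields
\[
(f_+-f_-)L\sqrt s+o(\sqrt s)=\nu(A_+)-\nu(A_-)\le2c(2\pi t)^{-1/2}\sqrt s+o(\sqrt s).
\]
For large $L$ this is a contradiction.

\emph{Step 4: parts (a)--(c).} Suppose that $\alpha=\beta$, or that $H$ is affine on $[\alpha,\beta]$. Then Steps~1 and~3 show that $H$ is concave on $[0,\infty)$, which is false. So $\alpha<\beta$, and the analytic function $H''\ge0$ does not vanish identically on $(\alpha,\beta)$. Hence $H$ is strictly convex there. This proves (a) and (b).

Paths which stop before $T$ end outside $[\alpha,\beta]$, and paths with $\tau=T$ end in $[\alpha,\beta]$. Since $\nu$ has no atoms and $H$ is not constant on $[\alpha,\beta]$, we obtain (c).

\emph{Step 5: part (d).} On $\{\tau_H<\tau\}$ we have $\tau_H<T$ and $X_{\tau_H}\in C_{\tau_H}$. Each $C_t$ with $t<T$ is an open interval containing $[\alpha,\beta]$, and the set $\{(t,x):x\in C_t\}$ is open in $[0,\infty)\times\R$. So, with positive conditional probability, the path goes on to visit the whole of $[\alpha,\beta]$ before time $\tau$. Since $H$ is not affine on $[\alpha,\beta]$, Proposition~\ref{prop:rigid} shows that $\tau=\tau_H$ a.s.

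Let $\sigma$ be a symmetric equilibrium or, if $n=2$, the strategy of either agent in a Nash equilibrium. By Theorem~\ref{thm:unique}, $X_\sigma\sim\nu$. So $\sigma$ is optimal for $H$, and therefore $\sigma\ge\tau_H=\tau$. A log-concave law has a finite second moment, and so
\[
\E\sigma=\E X_\sigma^2-\E X_0^2=\E X_\tau^2-\E X_0^2=\E\tau .
\]
Hence $\sigma=\tau$ a.s.
\end{proof}

\section*{Appendix: Absence of ties in equilibrium}

The argument is a pathwise version of the splitting of atoms used by Feng and Hobson (2016) for their Theorem~2.1.

\begin{proof}[Proof of Lemma~\ref{lem:overbid}]
We first keep the process away from zero. For $\eps>0$ put $\tau'=\tau\wedge\inf\{t:X_t\le\eps\}$. Then $X_{\tau'}>0$. On $\{X_\tau=0\}$ we have $0<X_{\tau'}\le\eps$. On $\{X_\tau>0\}$ the path is bounded away from zero up to time $\tau$, so $\tau'=\tau$ for all small $\eps$. Thus, as $\eps\downarrow0$, we have $X_{\tau'}\to X_\tau$ and $\Prob(X_{\tau'}<X_\tau)\to0$.

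Next we remove the atoms. Let $U$ be a new private random variable, uniform on $(0,1)$, and let $\delta\in(0,1)$. Let $\tau''$ be the first time after $\tau'$ at which $X_t/X_{\tau'}$ leaves $(1-\delta U,1+\delta^2U)$, or $T$ if that is earlier. Then $X_{\tau''}$ is positive, and it equals one of
\[
(1-\delta U)X_{\tau'},\qquad(1+\delta^2U)X_{\tau'},\qquad X_T ,
\]
the last being possible only if $T<\infty$. Given $\omega_0$, none of these has an atom in $(0,\infty)$, by the independence of $U$ and by \eqref{eq:nondeg}. So $\tau''$ is atom-free.

On $\{\tau'=T\}$ we have $\tau''=\tau'$. On $\{\tau'<T\}$, the conditional probability of leaving through the upper endpoint before time $T$ tends to one as $\delta\downarrow0$. Hence $X_{\tau''}\to X_{\tau'}$ and $\Prob(X_{\tau''}<X_{\tau'})\to0$. A diagonal choice of $\eps$ and $\delta$ gives the required sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noties}]
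Let an agent use $\tau$ in a Nash equilibrium, and let $Y$ be the highest stopped value of her rivals. With $\theta=\max_j\theta_j<1$, her payoff is at most
\[
\Prob(X_\tau\ge Y)-(1-\theta)\,\Prob(X_\tau=Y).
\]
The strategy $\tau_k$ of Lemma~\ref{lem:overbid} is atom-free, and given $\omega_0$ its stopped value is independent of $Y$. So its payoff is
\[
\Prob(X_{\tau_k}\ge Y)\ge\Prob(X_\tau\ge Y)-\Prob(X_{\tau_k}<X_\tau).
\]
Letting $k\to\infty$ shows that $\Prob(X_\tau=Y)=0$.

Finally, suppose that all agents use a strategy which is not atom-free. Then with positive probability they all stop at the same value, which we have just excluded.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Ankirchner, S., Hobson, D.} and \textsc{Strack, P.} (2015). Finite, integrable and bounded time embeddings for diffusions. \textit{Bernoulli} \textbf{21} 1067--1088.

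\textsc{Ankirchner, S.} and \textsc{Strack, P.} (2011). Skorokhod embeddings in bounded time. \textit{Stoch.\ Dyn.} \textbf{11} 215--226.

\textsc{Baxter, J.~R.} and \textsc{Chacon, R.~V.} (1977). Compactness of stopping times. \textit{Z.\ Wahrsch.\ Verw.\ Gebiete} \textbf{40} 169--181.

\textsc{Bayraktar, E.} and \textsc{Zhang, Y.} (2016). A rank-based mean field game in the strong formulation. \textit{Electron.\ Commun.\ Probab.} \textbf{21}. arXiv:1603.06312.

\textsc{Bobkov, S.} (1996). Extremal properties of half-spaces for log-concave distributions. \textit{Ann.\ Probab.} \textbf{24} 35--48.

\textsc{Borell, C.} (1974). Convex measures on locally convex spaces. \textit{Ark.\ Mat.} \textbf{12} 239--252.

\textsc{Borell, C.} (1975). Convex set functions in $d$-space. \textit{Period.\ Math.\ Hungar.} \textbf{6} 111--136.

\textsc{Cox, A.~M.~G.} and \textsc{Wang, J.} (2013). Root's barrier: Construction, optimality and applications to variance options. \textit{Ann.\ Appl.\ Probab.} \textbf{23} 859--894.

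\textsc{Feng, H.} and \textsc{Hobson, D.} (2015). Gambling in contests modelled with diffusions. \textit{Decis.\ Econ.\ Finance} \textbf{38} 21--37.

\textsc{Feng, H.} and \textsc{Hobson, D.} (2016). Gambling in contests with random initial law. \textit{Ann.\ Appl.\ Probab.} \textbf{26} 186--215.

\textsc{Gassiat, P., Oberhauser, H.} and \textsc{dos Reis, G.} (2015). Root's barrier, viscosity solutions of obstacle problems and reflected FBSDEs. \textit{Stochastic Process.\ Appl.} \textbf{125} 4601--4631. Results are numbered as in arXiv:1301.3798.

\textsc{Lasry, J.-M.} and \textsc{Lions, P.-L.} (2007). Mean field games. \textit{Jpn.\ J.\ Math.} \textbf{2} 229--260.

\textsc{Lehmann, E.~L.} (1951). Consistency and unbiasedness of certain nonparametric tests. \textit{Ann.\ Math.\ Statist.} \textbf{22} 165--179.

\textsc{Meyer, P.-A.} (1978). Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon. In \textit{S\'eminaire de Probabilit\'es XII. Lecture Notes in Math.} \textbf{649} 411--423. Springer, Berlin.

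\textsc{Minty, G.~J.} (1962). Monotone (nonlinear) operators in Hilbert space. \textit{Duke Math.\ J.} \textbf{29} 341--346.

\textsc{Nash, J.} (1951). Non-cooperative games. \textit{Ann.\ of Math.} (2) \textbf{54} 286--295.

\textsc{Nutz, M.} and \textsc{Zhang, Y.} (2022). Reward design in risk-taking contests. \textit{SIAM J.\ Financial Math.} \textbf{13} 129--146.

\textsc{Peskir, G.} and \textsc{Shiryaev, A.} (2006). \textit{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, Basel.

\textsc{Reny, P.~J.} (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \textit{Econometrica} \textbf{67} 1029--1056.

\textsc{Root, D.~H.} (1969). The existence of certain stopping times on Brownian motion. \textit{Ann.\ Math.\ Statist.} \textbf{40} 715--718.

\textsc{Rost, H.} (1976). Skorokhod stopping times of minimal variance. In \textit{S\'eminaire de Probabilit\'es X. Lecture Notes in Math.} \textbf{511} 194--208. Springer, Berlin.

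\textsc{Seel, C.} and \textsc{Strack, P.} (2013). Gambling in contests. \textit{J.\ Econom.\ Theory} \textbf{148} 2033--2048.

\textsc{Whitmeyer, M.} (2026). Distributional competition. Preprint, arXiv:2601.22112.

\endgroup
\end{document}
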